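# A Square-Root Law for Multimodal Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized multimodal losses are solved by spectral truncation: an embedding of width $m$ keeps $m$ shared directions. How much shared information do the original losses capture when the encoders are arbitrary? We study this question when one modality is observed through unit Gaussian noise and its content is a $\kappa$-Lipschitz image of a standard Gaussian vector of any dimension, with $\kappa\ge1$. At the population level, InfoNCE and the sigmoid loss, with any number of negatives, and cross-entropy with a single softmax improve on chance by at most $O(m^{5/2}\kappa\log(2m\kappa))$ nats. Conversely, for $m\ge2$ and large $\kappa$, all three gain $\Omega(m\kappa)$ nats on Gaussian data with enough factors and negatives, where truncation keeps only $O(m\log\kappa)$. At fixed width, the gain therefore follows the square root of the signal-to-noise ratio $\kappa^2$, up to a logarithm. For Gaussian data and the infinite-negative objective, we determine the optimum for every spectrum up to logarithmic and width-dependent factors and an additive $m$. We also show that truncation loses only a width-independent factor when the discarded correlations stay away from one. Finally, retrieval at high recall follows a different law: at fixed width, the logarithm of the largest feasible gallery grows as $\kappa^2$, up to logarithms.

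## 1 Introduction

CLIP [1] and SigLIP [2] score an image and a caption by an inner product of two embeddings. A softmax decoder scores a context and an output in the same way. The embeddings have a fixed width, although the two modalities may share many more factors than that. How much of the shared information can the loss capture, and which property of the data sets the limit?

Cheng et al. [3] answer this for quadratic surrogates. Their contrastive, match and latent-prediction surrogates perform canonical correlation analysis (CCA), and their generative surrogate performs reduced-rank regression. Each keeps $m$ directions. Their recovery conditions and retrieval comparisons rest on this truncation, and their extension to nonlinear encoders still uses the surrogates.

We study the original losses over measurable encoders. Counting dimensions gives no bound here, since one real number can store arbitrarily much information. Covering the embedding space gives none either, since the temperature is unrestricted. The limit comes from the interaction of the inner product with observation noise.

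The paper makes four contributions:

- **An upper bound for three objective families.** It holds for Lipschitz images of Gaussians observed through Gaussian noise, and does not depend on the data dimension, temperature or batch size (Section 2).
- **A matching growth rate.** On Gaussian data, encoders that abstain on ambiguous inputs attain the same dependence on the noise, up to a logarithm (Section 2).
- **Two-sided estimates for every Gaussian spectrum.** For the infinite-negative objective, one is nearly sharp in the spectrum at fixed width. The other is sharp in the width, up to a constant, when the discarded correlations stay away from one (Section 3.1).
- **A separate law for retrieval.** At fixed width and high recall, the feasible log-gallery size is roughly the square of the attainable gain in loss (Section 3.2).

## 2 Three Objective Families Obey One Square-Root Law

Let $P$ be the law of a matched pair $(x,y)$, and let $Q=P_x\otimes P_y$. A *score of width $m$* is

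$$s(x,y)=f(x)^\top g(y)+a(x)+b(y),$$

where $f,g$ are square-integrable maps into $\mathbb R^m$ and $a,b$ are integrable. This includes cosine similarity at any temperature and negative squared distance.

The *gain* of a score is the amount by which its population loss falls below that of the best constant score. Table 1 lists the losses. Negatives $\tilde y,\tilde y_i$ are independent draws from $P_y$, logarithms are natural, and $c,C$ denote positive universal constants.

**Table 1:** The three losses. Token generation uses one softmax over the whole target.

| Family | Population loss |
|---|---|
| Contrastive, $N$ negatives | $\mathbb E\log\big(1+\sum_{i=1}^N e^{s(x,\tilde y_i)-s(x,y)}\big)$ |
| Match, $N$ negatives per positive | $\mathbb E_P\log(1+e^{-s})+N\,\mathbb E_Q\log(1+e^{s})$ |
| Token generation | $\mathbb E_P\big[-s(x,y)+\log\mathbb E_{\tilde y}e^{s(x,\tilde y)}\big]$ |

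**Assumption 1 (Noisy content).** The content is $S=\Psi(U)\in\mathbb R^d$, where $U$ is standard Gaussian in any finite dimension and $\Psi$ is $\kappa$-Lipschitz, with $\kappa\ge1$. The modality $y$ is a measurable, possibly randomized, function of $S+\eta$, where $\eta\sim\mathcal N(0,I_d)$. The noise $\eta$, this randomization, and the pair $(x,S)$ are mutually independent.

The content may be non-Gaussian, $y$ may be discrete, and $x$ may depend on $S$ in any way.

**Theorem 1 (Upper bound).** *Under Assumption 1, for each loss in Table 1 and every $N\ge1$, every score of width $m$ has gain at most*

$$C\,m^{5/2}\,\kappa\,\log(2m\kappa).$$

A *Gaussian pair* consists of standard Gaussian vectors $x,y\in\mathbb R^d$ that are jointly Gaussian with cross-covariance $\operatorname{diag}(\rho_i)$, where $1>\rho_1\ge\dots\ge\rho_d\ge0$. Set $\rho_i=0$ for $i>d$, and write

$$\lambda_i=\frac{\rho_i^2}{1-\rho_i^2},\qquad I_k=\frac12\sum_{i\le k}\log(1+\lambda_i).$$

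Here $\lambda_i$ is the signal-to-noise ratio of factor $i$, and $I_m$ is the information kept by rank-$m$ CCA. Assumption 1 holds with $S_i=\sqrt{\lambda_i}\,x_i$ and $\kappa=\max(1,\sqrt{\lambda_1})$. The pair is *isotropic* if $\lambda_1=\dots=\lambda_d=\lambda$.

**Theorem 2 (Lower bound).** *Consider an isotropic Gaussian pair and $m\ge2$. Let $\ell$ be an integer with $2\le\ell\le\sqrt\lambda/9$, and suppose that $d\ge3m\ell$ and $N\ge2^{m\ell/2}$. For each loss in Table 1, some score of width $m$ has gain at least*

$$\lfloor m/2\rfloor\,\ell/8-\log2.$$

*For token generation, the term $\log 2$ can be dropped.*

The construction places $2^\ell$ labels on a circle and lets the query abstain near a label boundary. Resolving these labels requires scores exponentially large in $\ell$. Errors must then be exponentially rare, which takes a margin of order $\sqrt\ell$ noise units. The margin available is of order $\kappa/\sqrt\ell$, so the two balance at $\ell\approx\kappa$. Theorem 1 shows that no other geometry improves this exponent. All proofs are in Appendix A.3.

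**Takeaway** At high signal-to-noise ratio, the original losses can favor many weaker factors over a few stronger ones. Consider a Gaussian instance of the model of [3] with $m\ge2$ clean factors and sufficiently many entangled factors, of a large ratio $\lambda$. A score confined to the clean coordinates has token-generation gain at most their mutual information. By Theorem 2, it is suboptimal unless the largest clean ratio is exponential in $\sqrt\lambda$. Spectral dominance alone therefore does not give clean recovery for this objective.

## 3 The Full Spectrum Governs the Gain, and Retrieval Can Exceed It

### 3.1 Discarded Factors Contribute Through a Square Root

For a Gaussian pair, let $V_m$ be the supremum of the token-generation gain over scores of width $m$. This objective is also the infinite-negative form of InfoNCE [4]. Define

$$\Gamma_m=m+\min_{0\le k\le d}\Big\{I_k+m\sqrt{\lambda_{k+1}}\Big\}.$$

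**Theorem 3 (Every Gaussian spectrum).** *For every Gaussian pair and every $m\ge2$,*

$$\frac{c\,\Gamma_m}{\log\Gamma_m}\ \le\ V_m+m\ \le\ C\,m^{3/2}\,\Gamma_m\log\Gamma_m .$$

The minimizing $k$ can be far larger than $m$. The next result removes the loss in $m$ when the discarded correlations stay away from one.

**Theorem 4 (Width-independent comparison with CCA).** *For every Gaussian pair and every $m\ge1$, with $r=\rho_{m+1}$,*

$$I_m\ \le\ V_m\ \le\ I_m+\frac m2\Big(e^{2r^2/(1-r)^2}-1\Big).$$

*Since $I_m\ge mr^2/2$, it follows that $V_m\le C(r)I_m$, where $C(r)$ depends only on $r$.*

**Takeaway** For an isotropic pair with fixed $\lambda>0$ and $d\ge m$, the optimal gain is $\Theta(m)$, however many factors are shared. Nonlinear encoders can raise the information per embedding dimension, but only by a factor that the noise controls.

### 3.2 Retrieval Capacity Is Nearly Linear in the Signal-to-Noise Ratio

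Recall@1 with $N$ negatives is the probability that $s(x,y)>\max_{i\le N}s(x,\tilde y_i)$.

**Theorem 5 (Retrieval).**

*(i) Under Assumption 1, if a score of width $m$ has Recall@1 at least $1-\frac1{12(m+2)^2}$, then*

$$\log N\le C\,m^4\kappa^2\log^2(2m\kappa).$$

*(ii) For an isotropic Gaussian pair and $\varepsilon\in(0,1)$, let $\ell=\lfloor\varepsilon^2\lambda/4\rfloor$. If $d\ge6\ell$ and $1\le N\le\varepsilon2^{\ell-1}$, some score of width two has Recall@1 at least $1-\varepsilon$.*

**Table 2:** Growth in $\lambda$ for isotropic Gaussian pairs at fixed width $m\ge2$, with enough factors and negatives. Constants may depend on $m$.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Information kept by CCA | $\log\lambda$ | $\log\lambda$ |
| Best gain for each loss in Table 1 | $\sqrt\lambda$ | $\sqrt\lambda\log\lambda$ |
| Largest $\log N$ at the recall of Theorem 5(i) | $\lambda$ | $\lambda\log^2\lambda$ |

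**Takeaway** Recall charges the same price for every miss, whereas the losses charge in proportion to the score deficit. In the setting of Table 2, the best gain in loss is only about the square root of the log-gallery size that the same architecture can support.

## 4 Conclusion & Limitations

For the noisy data considered here, the contrastive, match and softmax-generation losses share a square-root law at fixed width. On high-dimensional isotropic Gaussian data, it lies strictly between the logarithmic law of CCA and the nearly linear law of retrieval.

The joint dependence on width and noise remains open. Our lower bound has order $m\kappa$, and our upper bound has order $m^{5/2}\kappa\log(2m\kappa)$. Theorem 4 closes the gap in $m$ only for Gaussian data, the infinite-negative objective and a fixed noise level.

The results concern population values. They do not address sample size, optimization or autoregressive decoding, and we report no experiments. Theorem 5 compares attainable values and does not determine the recall of a loss minimizer.

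## Appendix

### A.1 Background

Write $\gamma$ for standard Gaussian measure and $\Phi$ for the normal distribution function. We use the following standard facts.

**(B1) Gaussian isoperimetry [5].** The open $h$-neighborhood of a Borel set $E$ has measure at least $\Phi(\Phi^{-1}(\gamma(E))+h)$.

**(B2) Gaussian shifts.** By the Neyman–Pearson lemma, a possibly randomized event of probability $\Phi(z)$ under $\mathcal N(w,I)$ has probability at least $\Phi(z-|w-w'|)$ under $\mathcal N(w',I)$. By Cauchy–Schwarz, $\Phi(-z-h)\ge e^{-h^2}\Phi(-z)^2$.

**(B3) Centerpoints [6].** Every Borel probability measure $\nu$ on $\mathbb R^n$ has a point $v$ with $\nu(\varphi\le\varphi(v))\ge1/(n+1)$ for all affine $\varphi$.

**(B4) Minkowski's centroid inequality.** If $v$ is the centroid of a nonempty compact convex set $K\subset\mathbb R^n$, taken in its affine hull, then $v+(v-z)/n\in K$ for all $z\in K$.

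**(B5) Barycentric spanners [7].** A bounded subset of a $k$-dimensional space contains at most $k$ elements of which every element is a linear combination with coefficients in $[-2,2]$.

**(B6) Noise sensitivity [8].** For an isotropic Gaussian pair with correlation $\rho$ and a convex polyhedron $E$ of Gaussian surface area $\gamma^+(E)$,

$$P(x\in E,\ y\notin E)\le\frac{\arccos\rho}{\sqrt{2\pi}}\,\gamma^+(E).$$

**(B7) Donsker–Varadhan.** $\mathbb E_\pi h\le\mathrm{KL}(\pi\|Q)+\log\mathbb E_Qe^h$.

### A.2 Related Work

**Spectral solutions.** Low-rank descriptions of contrastive learning with linear encoders appear in [3, 9, 10]. Hermite expansions give linear recovery for nonlinear encoders under quadratic objectives with whitening or Gaussian constraints [3, 11, 12]. The losses in Table 1 impose neither constraint.

**Expressivity of inner-product scores.** Gulati et al. [13] represent the Gaussian likelihood ratio exactly once the width exceeds the latent dimension. Li et al. [14] bound the approximation error from above by a spectral tail of the pointwise mutual information. Stuart and Wolf [15] prove a positive error at small width for an explicit distribution. The familiar ceiling $\log(N+1)$ on the InfoNCE gain [16] ignores the width and disappears as $N$ grows. We know of no earlier published ceiling for two unrestricted encoders that is uniform in the dimension, temperature and batch size.

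**Sources of the techniques.** Choosing a deep point one coordinate at a time comes from private learning [17]. The lower bounds combine erasure decoding [18] with codes for common randomness [19]. For hash functions, the scale $\kappa^2$ in Theorem 5 is classical [19, 20]; the new part is the upper bound for general inner-product scores. Theorem 4 uses second variations along translations, as in Gaussian noise stability [21].

### A.3 Proofs

**Shared notation.** Let $n=m+1$ and $G(y)=(g(y),b(y))\in\mathbb R^n$. For each $x$, the score is an affine function of $G(y)$. Let $\mu$ be the law of $S$, and let $\nu_w$ be the law of $G(y)$ given $S=w$. Conditioning on $x$ as well does not change $\nu_w$. Define the depth regions

$$K_\theta(w)=\{v:\ \nu_w(\varphi\le\varphi(v))\ge\Phi(-\theta)\text{ for every affine }\varphi\}.$$

They are compact and convex. By (B3), they are nonempty when $\Phi(-\theta)\le1/(n+1)$. By (B2),

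$$K_\theta(w)\subset K_{\theta+|w-w'|}(w').\tag{A1}$$

Finally, put $J(s)=\mathbb E_Ps-\mathbb E_Qe^s+1$. Since $\log z\le z-1$, the token-generation gain is at least $J(s)$. It equals $J$ of the normalized score $s-\log\mathbb E_{\tilde y}e^{s(x,\tilde y)}$, which has the same width whenever the gain is finite. Hence $V_m=\sup_sJ(s)$.

#### A.3.1 A selection lemma

Call $(\Delta,L,\alpha)$ *admissible* if $L\ge4$ is an integer, $\alpha\in(0,1)$, $0<\Delta\le\kappa\sqrt L$, and

$$\frac{\Delta\sqrt L}{8\kappa}\ \ge\ n\log(2L)+\log\frac2\alpha.\tag{A2}$$

**Lemma 1.** *Let $u:\mathbb R^n\times\mathbb R^d\to[0,\infty]$ be quasi-convex in its first argument. Suppose that $\inf_vu(v,w)=0$ and $u(v,w')\le u(v,w)+|w-w'|$ for all $v,w,w'$. For every admissible triple there are disjoint Borel sets, called clusters, of total $\mu$-mass at least $1-\alpha$, such that each cluster $A$ has $\mu(A)\ge2^{-L}$ and a point $v$ with*

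$$u(v,w)<(n+1)\Delta\qquad\text{for all }w\in A.$$

*Proof.* Call a family of sets *separated* if points in different members are more than $\Delta$ apart.

*Step 1: small separated sets have small total mass.* Suppose that $\mu(E)=\Phi(-z)\le2^{-L}$. By (B2), $\Phi(-z)\ge e^{-z^2}/4$, so $z\ge\sqrt L/2\ge h$, where $h=\Delta/(2\kappa)$. Apply (B1) to $\Psi^{-1}(E)$. Since $\Phi'(t)\ge t\,\Phi(-t)$, the open $\Delta/2$-neighborhood of $E$ has mass at least

$$\Phi(-z+h)\ge e^{hz/2}\mu(E)\ge\mu(E)/\zeta,\qquad \zeta=e^{-\Delta\sqrt L/(8\kappa)}.$$

These neighborhoods are disjoint for a separated family. Thus a separated family whose members have mass at most $2^{-L}$ has total mass at most $\zeta$. By (A2), $\zeta\le\frac\alpha2(2L)^{-n}$.

*Step 2: fix one coordinate at a time.* Take any Borel set of mass at least $\alpha$. For $i=0,\dots,n$ we construct a finite separated family of its subsets, of total mass at least $\alpha(2L)^{-i}$. Each member $E$ has an affine subspace $F_E$, obtained by fixing the first $i$ coordinates, such that

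$$\inf_{v\in F_E}u(v,w)<(i+1)\Delta\qquad(w\in E).$$

For $i=0$, take the set itself. Given stage $i<n$ and $w\in E$, let

$$\mathcal I(w)=\{v_{i+1}:\ v\in F_E,\ u(v,w)<(i+2)\Delta\}.$$

By quasi-convexity, this is a nonempty interval. If $w,w'\in E$ and $|w-w'|\le\Delta$, the two intervals intersect: both contain $v_{i+1}$ for any $v\in F_E$ with $u(v,w)<(i+1)\Delta$.

The condition that $\mathcal I(w)$ meets a given set is open in $w$. Hence all sets below are Borel, and a countable subcover gives a Borel choice $\chi(w)\in\mathcal I(w)$.

Build a binary tree with root $E$. At each node, let $t$ be a median of $\chi$ on that node. Points with $t\in\mathcal I(w)$ stop there. The others pass to the left or right child, according to the side of $t$ on which $\mathcal I(w)$ lies. Each child has at most half the mass of its parent. Points in different children have disjoint intervals, so they are more than $\Delta$ apart.

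At any fixed depth, the nodes of all these trees therefore form a separated family. By Step 1, the nodes at depth $L$ have total mass at most $\zeta$, which is at most half the mass of stage $i$. So at some depth below $L$, the stopped sets carry at least a fraction $1/(2L)$ of that mass. These sets, with the subspaces $F_E\cap\{v_{i+1}=t\}$, form stage $i+1$.

*Step 3: extract clusters.* At stage $n$, each subspace is a point and the total mass exceeds $\zeta$. By Step 1, some member has mass above $2^{-L}$. Make it a cluster, remove it, and repeat until the remaining mass is below $\alpha$. ∎

#### A.3.2 Positive pairs with high scores

**Proposition 1.** *Let $t(x,y)=\varphi_x(G(y))$ be measurable, with each $\varphi_x$ affine. Suppose that $R\ge1$ and*

$$P_y(t(x,\cdot)>0)\le\varepsilon_-\ \text{ for every }x,\qquad P(t<-R)\le\varepsilon_+.$$

*Let $\theta>0$ and $\beta=\Phi(-3\theta/2)$, and let $(\theta/(2n+2),L,\alpha)$ be admissible. Then*

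$$P(t\ge1)\le\alpha+\frac{\varepsilon_+}\beta+(n+2)^2\Phi(-\theta/2)+2^L\varepsilon_-\Big[\frac{n+1}\beta+\big(5(n+2)^2R\big)^{n+1}\Big].$$

*Proof.* We may assume that $\Phi(-\theta)\le1/(n+1)$, since otherwise the bound exceeds one. For $\delta\ge0$, define

$$B_\delta(w)=\big\{v\in K_{\theta+\delta}(w):\ v+(v-z)/n\in K_{\theta+\delta}(w)\text{ for all }z\in K_{\theta-\delta}(w)\big\}.$$

These sets are convex and increase with $\delta$. By (A1), $B_\delta(w)\subset B_{\delta+|w-w'|}(w')$. By (B4), $B_0(w)$ is nonempty. Lemma 1 therefore applies to $u(v,w)=\inf\{\delta:v\in B_\delta(w)\}$.

Fix a cluster $A$ and its point $v$, so that $v\in B_{\theta/2}(w)$ for all $w\in A$. Let $\nu_A$ be the law of $G(y)$ given $S\in A$. For every $x$,

$$\nu_A(\varphi_x>0)\le2^L\varepsilon_-.\tag{A3}$$

Call $(x,w)$ *good* if $\nu_w(\varphi_x<-R)<\beta$. By Markov's inequality, $(x,S)$ is good except with probability $\varepsilon_+/\beta$.

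*Step 1: a good query has moderate scores on most of its cluster.* Let $(x,w)$ be good, with $w\in A$. Since $v\in K_{3\theta/2}(w)$, we have $\varphi_x(v)\ge-R$.

By (A3), all but a fraction $2^L\varepsilon_-/\beta$ of the points $w'\in A$ satisfy $\nu_{w'}(\varphi_x>0)<\beta$. For such $w'$, we have $\varphi_x\le0$ on $K_{3\theta/2}(w')$. Evaluating at $v+(v-z)/n$ gives

$$\varphi_x(z)\ge(n+1)\varphi_x(v)\ge-(n+1)R\qquad\text{for all }z\in K_{\theta/2}(w').$$

Put $R'=(n+2)R$. The halfspace $\{\varphi_x\le-R'\}$ has $\nu_{w'}$-mass below $(n+1)\Phi(-\theta/2)$. Otherwise, a centerpoint of $\nu_{w'}$ conditioned on this halfspace would lie both in the halfspace and in $K_{\theta/2}(w')$. Averaging over $w'$ gives

$$\nu_A(|\varphi_x|>R')\le\varepsilon_1:=2^L\varepsilon_-/\beta+(n+2)\Phi(-\theta/2).\tag{A4}$$

*Step 2: one grid serves all good queries.* Restrict first to those $x$ for which the coefficients of $\varphi_x$ lie below a fixed bound. The estimate will not depend on this bound, which can then tend to infinity.

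Apply (B5) to the functionals $\varphi_x$ of good pairs with $w\in A$. This gives $\varphi_1,\dots,\varphi_k$ with $k\le n+1$, each satisfying (A4). The region $\{\max_i|\varphi_i|\le R'\}$ has $\nu_A$-mass at least $1-(n+1)\varepsilon_1$. Partition it by cutting the range of each $\varphi_i$ into half-open intervals of length $1/(2n+2)$. There are at most $(5(n+2)^2R)^{n+1}$ cells, and each good $\varphi_x$ differs by less than one between any two points of a cell.

If $t(x,y)\ge1$ and $G(y)$ lies in a cell, then $\varphi_x>0$ on that whole cell. By (A3), the cell has $\nu_A$-mass at most $2^L\varepsilon_-$. Hence

$$P\big(t\ge1,\ (x,S)\text{ good}\mid S\in A\big)\le(n+1)\varepsilon_1+\big(5(n+2)^2R\big)^{n+1}2^L\varepsilon_-.$$

Average over the clusters, and add $\alpha+\varepsilon_+/\beta$ for the excluded events. ∎

#### A.3.3 Proof of Theorem 1

*Step 1: a common form for the losses.* We show that each gain is at most $1+\mathbb E_P\tilde s$, where $\tilde s(x,y)=h_x(s(x,y))$, each $h_x:\mathbb R\to\mathbb R$ is concave and nondecreasing, and

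$$\mathbb E_{\tilde y}e^{\tilde s(x,\tilde y)}\le1.\tag{A5}$$

For token generation with finite gain, take the normalized score. For the contrastive loss, take

$$h_x(z)=\mathbb E\log\frac{(N+1)e^z}{e^z+\sum_ie^{s(x,\tilde y_i)}}.$$

The gain is then $\mathbb E_P\tilde s$, and Jensen's inequality and exchangeability give (A5).

For the match loss, put $\hat s=\log N-\log(1+e^{-s})$. Since $e^{\hat s}\le N\log(1+e^s)$, the loss is at least $\log N+1-J(\hat s)$. The best constant score has loss

$$\log N+(N+1)\log(1+1/N)\in[\log N+1,\ \log N+2].\tag{A6}$$

The gain is thus at most $1+J(\hat s)$, and we take $\tilde s$ to be the normalization of $\hat s$.

*Step 2: a tail bound.* Let $M=\mathbb E_P\tilde s^+$. It is finite by (A5) and (B7), because $I(x;y)\le I(S;S+\eta)<\infty$. We may assume that $\mathbb E_P\tilde s\ge0$, so that $\mathbb E_P\tilde s^-\le M$. Fix

$$T\ge T_1:=\max(T_0,M/2),\qquad T_0=C_0\,n^{5/2}\kappa\log(2n\kappa),$$

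where $C_0$ is a large universal constant.

If $h_x<T+1$ everywhere, set $t(x,\cdot)=0$. Otherwise $h_x$ is nonconstant by (A5), and there are first points $z_0<z_1$ at which it equals $T$ and $T+1$. In that case, set $t=(s-z_0)/(z_1-z_0)$. Then:

- $\tilde s\ge T+1$ implies $t\ge1$;
- $t>0$ implies $\tilde s\ge T$;
- $t<0$ implies $\tilde s\le T+t$, by concavity.

For $R>T$, Proposition 1 therefore applies with $\varepsilon_-=e^{-T}$ and $\varepsilon_+=M/(R-T)$. Choose

$$\theta^2=\frac T{16(n+1)},\qquad L=\lfloor T/4\rfloor,\qquad\alpha=T^{-2},\qquad R=T+\frac{2T^3}\beta.$$

The left side of (A2) is at least $cT/(\kappa n^{3/2})$, and its right side is at most $Cn\log T$. The triple is thus admissible for large $C_0$.

The first two terms in Proposition 1 are each at most $T^{-2}$. The third is at most $(n+2)^2e^{-T/(128(n+1))}$. By (B2), $\beta^{-1}\le4e^{9\theta^2/4}$, so the fourth is at most

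$$2\big(60(n+2)^2T^3\big)^{n+1}\exp\big(\tfrac9{64}T+\tfrac14T-T\big).$$

For large $C_0$, these two are also at most $T^{-2}$. Hence $P(\tilde s\ge T+1)\le4T^{-2}$ for all $T\ge T_1$.

*Step 3: integrate.* The tail bound gives $M\le T_1+2$, and so $M\le T_0+2$. ∎

#### A.3.4 Proof of Theorem 2

**Lemma 2 (Abstention).** *Suppose that a label of $y$ is uniform on $D\ge2$ values. Suppose that a rule based on $x$ makes a guess with probability at least $2/5$, and makes a wrong guess with probability at most $D^{-4}$. Then some score of width two satisfies*

$$\mathbb E_{\tilde y}e^{s(x,\tilde y)}=1,\qquad s\le\log D,\qquad\mathbb E_Ps\ge\tfrac25\log D-\tfrac3{10}.$$

*Proof.* Assign equally spaced unit vectors in $\mathbb R^2$ to the labels, and let $g(y)$ be the vector of the label of $y$. Let $f(x)$ be $D^3/4$ times the vector of the guess, or zero if there is no guess. Let $s$ be the normalization of $f^\top g$.

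Without a guess, $s=0$. With a guess, the inequality $1-\cos(2\pi/D)\ge8/D^2$ gives

$$1\le De^{-D^3/4}\,\mathbb E_{\tilde y}e^{f(x)^\top g(\tilde y)}\le1+De^{-2D}\le1.04.$$

So $s\le\log D$ always, and a correct guess has $s\ge\log D-0.04$. A wrong guess lowers the score by at most $D^3/2$, which costs at most $1/4$ in expectation. ∎

*A code.* Let $D=2^\ell$. In a random binary linear code of dimension $\ell$ and length $6\ell$, each nonzero message has relative weight below $1/4$ with probability at most $e^{-3\ell/4}<1/D$, by Hoeffding's inequality. Some code therefore has relative distance at least $1/4$.

Its normalized sign vectors $e_1,\dots,e_D\in\mathbb R^{6\ell}$ satisfy $e_i^\top e_j\le1/2$ for $i\ne j$. Let $E_i$ be the cone on which $e_i^\top z$ is largest. Sign changes permute these cones transitively, so each has Gaussian measure $1/D$.

*A guessing rule.* Label $y$ by its cone. Put $h=1/(2\sqrt{\log D})$, and guess $i$ when $x\in E_i+he_i$, which is a subset of $E_i$. By Jensen's inequality, a guess is made with probability

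$$\sum_i\gamma(E_i+he_i)=\mathbb E\,e^{-h\max_ie_i^\top x-h^2/2}\ge e^{-h\sqrt{2\log D}-h^2/2}\ge\tfrac25.$$

Given such an $x$, the variable $(e_i-e_j)^\top y$ is Gaussian, with mean at least $\rho h(1-e_i^\top e_j)$ and variance $2(1-\rho^2)(1-e_i^\top e_j)$. The error probability is therefore at most $De^{-\lambda h^2/8}$. This is at most $D^{-4}$, because $\lambda\ge81\ell^2\ge160\log^2D$. Lemma 2 gives $\mathbb E_Ps\ge\ell/8$.

*Adding blocks.* Sum these scores over $\lfloor m/2\rfloor$ disjoint blocks of coordinates. The sum $s$ is normalized and has mean at least $\lfloor m/2\rfloor\ell/8$. This proves the claim for token generation.

The sum also satisfies $s\le\log N$. For the contrastive loss, apply Jensen's inequality to the negatives. For the match loss, use the score $s-\log N$, the inequality $\log(1+z)\le z$, and (A6). In both cases the gain is at least

$$-\mathbb E_P\log(1/N+e^{-s})\ge\mathbb E_Ps-\log2.\qquad∎$$

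#### A.3.5 Proof of Theorem 3

*Upper bound.* Let $V_m^{>k}$ be the value after the first $k$ coordinate pairs are deleted, and let $\iota$ be the log-likelihood ratio $\log dP/dQ$ of those $k$ pairs. When they are held fixed, $s-\iota$ is a score of width $m$ on the remaining coordinates. Its $J$-value there is at most $V_m^{>k}$. Integrating under the matched law of the first $k$ pairs gives $J(s)-I_k\le V_m^{>k}$. Hence

$$V_m\le I_k+V_m^{>k}.\tag{A7}$$

Take the $k$ that attains $\Gamma_m$, and apply Theorem 1 with $\kappa=\max(1,\sqrt{\lambda_{k+1}})$. Since $m\kappa\le\Gamma_m$, the upper bound follows.

*Lower bound.* Write $V=V_m$. The log-likelihood ratio of the first $m$ pairs has width $m$, so $V\ge I_m$. We first show that, for $\Lambda\ge1$,

$$\lambda_k\ge\Lambda\quad\Longrightarrow\quad V\ge c_0\min(k,m\sqrt\Lambda).\tag{A8}$$

Adding independent noise to $x$ and rescaling lowers the first $k$ ratios to $\Lambda$. Averaging a score over this noise preserves its width and cannot decrease $J$. Let $\ell=\lfloor\min(\sqrt\Lambda/9,\,k/(3m))\rfloor$. If $\ell\ge2$, Theorem 2 gives (A8). Otherwise $\min(k,m\sqrt\Lambda)\le18m$, and (A8) follows from $V\ge I_m\ge\min(k,m)/3$.

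Now set $\sqrt\Lambda=1+2V/(c_0m)$, and let $k$ count the ratios above $\Lambda$. By (A8),

$$k\le V/c_0,\qquad m\sqrt{\lambda_{k+1}}\le m+2V/c_0.\tag{A9}$$

It remains to bound $H=2+I_k$. Note that $k\le3H$. Let $\mathcal J=\{j\le k:\lambda_j\ge(6H)^6\}$. For $j\in\mathcal J$, divide the range of $y_j$ into $D_j=\lfloor\lambda_j^{1/4}\rfloor$ equiprobable intervals. This gives $D=\prod_jD_j$ uniform labels, with $\log D\le H/2$.

Suppose that $\mathcal J$ is nonempty, and put $\tau=\sqrt{12\log D}\le\sqrt{6H}$. Guess the intervals containing the points $\rho_jx_j$, unless one of these points is within $\tau(1-\rho_j^2)^{1/2}$ of an endpoint. The probability of abstaining is at most

$$\tau\sum_{j\in\mathcal J}D_j\lambda_j^{-1/2}\le\sqrt{6H}\cdot3H\cdot(6H)^{-3/2}=\tfrac12.$$

The probability of a wrong guess is at most $2|\mathcal J|D^{-6}\le D^{-4}$. Lemma 2 gives $\log D\le\frac52(V+1)$, which also holds when $\mathcal J$ is empty.

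The indices in $\mathcal J$ contribute at most $4\log D$ to $I_k$, and each other index contributes at most $C\log H$. With (A9), this gives $H\le C(V+1)\log H$, and so $H\le C(V+2)\log(V+2)$. Therefore $\Gamma_m\le C(V+m)\log(V+m)$, which implies the lower bound. ∎

#### A.3.6 Proof of Theorem 4

We have seen that $V_m\ge I_m$. By (A7), it suffices to show that $V_m\le\frac m2(e^{2r^2/(1-r)^2}-1)$ when all correlations are at most $r$.

*Step 1: a smooth maximizer.* Conditioning $f,g,a,b$ on increasingly fine finite partitions cannot increase $\mathbb E_Qe^s$, and it preserves $\mathbb E_Ps$ in the limit. It is therefore enough to treat bounded functions. For $B,\epsilon>0$, define the barrier $\Omega(u)=-\epsilon\log(1-|u|^2/B^2)$, infinite for $|u|\ge B$. We bound

$$W=\sup\big\{J(s)-\mathbb E\,\Omega(f)-\mathbb E\,\Omega(g)\big\}$$

uniformly in $B$ and $\epsilon$.

Take a maximizing sequence. Optimizing $a$ and then $b$ makes each oscillate by at most $2B^2$, and shifting a constant between them makes both uniformly bounded. Pass to weak-* limits of $f,g,a,b$. The scores converge weak-* in $L^\infty(Q)$, as one checks on product sets. The term $\mathbb E_Ps$ is continuous, and the subtracted terms are convex and lower semicontinuous. So the limit is a maximizer.

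Write $\bar g(x)=\mathbb E_P[g(y)\mid x]$ and $Z(u)=\log\int e^{u^\top g+b}d\gamma$. Optimality at each $x$ gives

$$a=-Z(f),\qquad\bar g=\nabla Z(f)+\nabla\Omega(f).\tag{A10}$$

The function $\bar g$ has bounded derivatives of all orders, and $Z+\Omega$ is smooth and strongly convex. Since $|\nabla\Omega(f)|\le2B$, the values of $f$ stay in a compact subset of the open ball. Hence $f$ and $a$ are smooth with bounded derivatives. By symmetry, so are $g$ and $b$, and $\pi=e^sQ$ has both marginals equal to $\gamma$.

By (A10) and its counterpart for $g$,

$$\mathbb E_Ps-\mathbb E_\pi s=\mathbb E f^\top\nabla\Omega(f)=\mathbb E g^\top\nabla\Omega(g).$$

Since $u^\top\nabla\Omega(u)\ge2\Omega(u)$, it follows that

$$\mathrm{KL}(\pi\|Q)=\mathbb E_\pi s\le W.\tag{A11}$$

*Step 2: two variations.* Put $p=\nabla_xs$, $q=\nabla_ys$ and $H_j=\partial_jf^\top\partial_jg$. Differentiate the second equation of (A10) in $x_j$, multiply by $\partial_jf$, and integrate. With the same computation for $g$, this gives

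$$F_j:=\rho_j\mathbb E_PH_j=\mathbb E_\pi p_j^2+\omega_j^f=\mathbb E_\pi q_j^2+\omega_j^g,$$

where $\omega_j^f=\mathbb E\,\partial_jf^\top\nabla^2\Omega(f)\,\partial_jf\ge0$, and likewise for $g$.

Now perturb each of $f,g,a,b$ by $\delta$ times its $j$-th partial derivative. The score becomes $s+\delta(p_j+q_j)+\delta^2H_j$. Maximality gives

$$2\mathbb E_PH_j-2\mathbb E_\pi H_j-\mathbb E_\pi(p_j+q_j)^2-\omega_j^f-\omega_j^g\le0.$$

Integration by parts in $y_j$ gives $\mathbb E_\pi[H_j+p_jq_j]=\mathbb E_\pi[p_jy_j]$. Consequently,

$$(1-\rho_j)F_j\le\rho_j\,\mathbb E_\pi[p_jy_j].$$

In particular, $\mathbb E_\pi[p_jy_j]\ge0$. This also holds when $\rho_j=0$, since then $F_j=0$ and $p_j=0$. Writing $F=\sum_jF_j$, we obtain $F\le\frac r{1-r}\mathbb E_\pi[p^\top y]$.

*Step 3: use the width.* By (A10), $p$ lies in the row space of the Jacobian of $f$ at $x$. Let $\Pi(x)$ be the orthogonal projection onto this space, which has dimension at most $m$. Applying (B7) to $|\Pi(x)y|^2/4$ and using (A11) gives

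$$\mathbb E_\pi|\Pi(x)y|^2\le4W+2m\log2\le4(W+m/2).$$

By Cauchy–Schwarz, $\mathbb E_\pi[p^\top y]\le\sqrt{4F(W+m/2)}$. Therefore

$$F\le\frac{4r^2}{(1-r)^2}\,(W+m/2).\tag{A12}$$

*Step 4: integrate over the correlations.* Let $W(t)$ be the value for the correlations $t\rho_j$, with $0\le t\le1$. It is continuous because $|f^\top g|\le B^2$, and $W(0)=0$.

For fixed smooth encoders, Gaussian integration by parts gives $\partial_{\rho_j}\mathbb E_Ps=\mathbb E_PH_j$. Use the maximizer at $t$ as a competitor at smaller values of $t$. This bounds the upper left derivative of $W$ by $F/t$. By (A12), applied with $tr$ in place of $r$, this is at most

$$\frac{4tr^2}{(1-r)^2}\,\big(W(t)+m/2\big).$$

Grönwall's inequality gives $W(1)+m/2\le\frac m2e^{2r^2/(1-r)^2}$. ∎

#### A.3.7 Proof of Theorem 5

*(i)* Choose $\theta$ with $\Phi(-\theta)=1/(n+1)$, and let $\beta=\Phi(-\theta-1)$. By (B2), $\beta\ge1/(e(n+1)^2)$. Apply Lemma 1 to $u(v,w)=\inf\{\delta\ge0:v\in K_{\theta+\delta}(w)\}$, with the admissible triple

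$$\Delta=\frac1{n+1},\qquad L=\lceil Cn^4\kappa^2\log^2(2n\kappa)\rceil,\qquad\alpha=\frac12.$$

Let $q(x,y)=P_y(s(x,\cdot)\ge s(x,y))$. Recall@1 equals $\mathbb E_P(1-q)^N$, so the hypothesis gives $P(q>1/N)\le1/(6(n+1)^2)$.

Call $(x,w)$ good if $q(x,y)>1/N$ has probability below $\beta$ when $y$ is drawn given $S=w$. By Markov's inequality, $(x,S)$ is good with probability at least $1-e/6>1/2$. So some good pair has $w$ in a cluster $A$. The point $v$ of this cluster lies in $K_{\theta+1}(w')$ for every $w'\in A$.

Write $s(x,\cdot)=\varphi_x(G(\cdot))$. Since $\nu_w(\varphi_x\le\varphi_x(v))\ge\beta$, some $y$ satisfies both $s(x,y)\le\varphi_x(v)$ and $q(x,y)\le1/N$. Every $w'\in A$ has $\nu_{w'}(\varphi_x\ge\varphi_x(v))\ge\beta$, so this $y$ also has $q(x,y)\ge2^{-L}\beta$. Hence $N\le2^L/\beta$.

*(ii)* Use the $D=2^\ell$ cones of Appendix A.3.4. On each facet of $E_i$, the inner unit normal has inner product at least $1/2$ with $e_i$. The divergence theorem gives

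$$\sum_i\gamma^+(E_i)\le2\sum_i\int_{E_i}e_i^\top z\,d\gamma\le2\sqrt{2\log D}.$$

Since $\arccos\rho\le\lambda^{-1/2}$, (B6) shows that $x$ and $y$ lie in different cones with probability at most $\sqrt{\ell/\lambda}\le\varepsilon/2$.

Encode the cones by distinct unit vectors in $\mathbb R^2$, and score by the inner product. Retrieval succeeds when $x$ and $y$ share a cone and no negative lies in it. This has probability at least $1-\varepsilon/2-N/D\ge1-\varepsilon$. ∎
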